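# The nearest-neighbour step in space-filling basis selection: a sharp dimension threshold for periodic splines on lattice designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Space-filling basis selection approximates a smoothing spline using the $q$ basis functions centred at the observations nearest to a low-discrepancy design. The displacement from design point to observation has been treated as an error. This has led to the recommendation $q\approx n^{1/(pr+1)}$ when $d\le pr+1$, where $n$ is the sample size, $d$ is the number of predictors, $r$ depends on the spline and $p\in[1,2]$ on the true function. We ask whether the displacement can be useful. For periodic tensor-product splines with interactions of order at most $w$, $d\ge2$ uniform predictors and low-discrepancy lattice designs, we show that the method depends on it, and that the condition on $d$ points the other way. The choice $q\asymp n^{(1+\delta)/(pr+1)}$ retains the full-sample rate, for all small $\delta>0$ and all true functions of smoothness $p$, if and only if
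$$d\ge(pr+1)\max\Big\{2w-1,\ \frac{4w}{2+wr(2-p)}\Big\}.$$
We find the exact exponent of the essential number of basis functions for additive and for bivariate models. For bivariate splines of smoothness order at most seven, we also find the exact exponent of the interpolation error at every polynomial ratio of $n$ to $q$. It is piecewise linear and involves Ramanujan's $Q$-function.

## 1. Introduction

Suppose that $y_i=\eta_0(x_i)+\epsilon_i$ $(i=1,\ldots,n)$, where $x_i$ has $d$ coordinates and the errors are independent, with mean zero and variance $\sigma^2$. A smoothing spline estimates $\eta_0$ by minimizing
$$\frac1n\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\lambda J(\eta)\tag{1}$$
over a reproducing kernel Hilbert space (Gu, 2013). The solution uses one basis function per observation. Keeping only $q$ of them lowers the cost from $O(n^3)$ to $O(nq^2)$. The smallest $q$ that preserves the convergence rate is known as the essential number of basis functions.

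Gu and Kim (2002) and Ma et al. (2015) showed that roughly $n^{2/(pr+1)}$ randomly selected functions suffice. For the periodic kernels considered here, Bach (2013) and Rudi et al. (2015) give roughly $n^{1/(pr+1)}$ under uniform selection. Meng et al. (2020) proposed selecting the observation nearest to each point of a low-discrepancy design, and Meng et al. (2022) developed an alternative for non-uniform predictors.

The analysis of Meng et al. (2020) keeps the observations so close to the design that they inherit its discrepancy. It arrives at $q\approx n^{1/(pr+1)}$ for $d\le pr+1$, and recommends this choice for tensor-product splines. However, it assumes that products of eigenfunctions have uniformly bounded variation, which sines and cosines do not. The essential number for such splines therefore requires a separate analysis.

We study lattice designs, a standard source of uniform designs (Fang et al., 2000). For functions of mixed smoothness $\alpha$, recovery from $q$ lattice points has worst-case $L_2$ error of order at least $q^{-\alpha/2}$, because distinct frequencies coincide on the lattice (Byrenheid et al., 2017). Independent points achieve $q^{-\alpha}$ up to logarithms (Krieg and Ullrich, 2021). Known remedies combine several lattices or several shifts of one lattice (Kämmerer, 2018; Cai et al., 2025; Pan et al., 2026). Wind-Andersen (2026) studies how reweighting can undo the effect of perturbed Fourier nodes. We are not aware of an approximation rate for a single lattice whose points are moved separately at random, which is what the nearest-neighbour step produces.

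In this paper, we determine how much this movement repairs. The displacement has size $n^{-1/d}$, so it grows with $d$. Theorem 1 identifies the dimension from which it suffices. Below that dimension, lattice-based selection needs polynomially more basis functions than uniform selection. Theorem 2 gives exact exponents, and Theorem 3 describes the passage from $q^{-\alpha/2}$ to $q^{-\alpha}$ in the plane, sharply for $\alpha\le7$. All results concern periodic splines and uniform predictors. Apart from Theorem 1(c), the theorems concern lattice designs.

## 2. Periodic smoothing splines and basis selection

Let $x_1,\ldots,x_n$ be independent and uniform on the torus $[0,1)^d$, $d\ge2$, and independent of the errors. Distances are measured on the torus. Write $\mathrm e(t)=\exp(2\pi\mathrm it)$. For $k\in\mathbb Z^d$ and a function $u$ with Fourier coefficients $\hat u_k$, put
$$\langle k\rangle=\prod_{l=1}^d\max(1,|k_l|),\qquad \|u\|_t^2=\sum_k\langle k\rangle^{2t}|\hat u_k|^2 .$$
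Let $\Pi_M$ be the projection onto the frequencies with $\langle k\rangle\le M$.

Fix integers $\alpha\ge1$ and $1\le w\le d$, and set $r=2\alpha$. Let $\mathcal K$ be the set of frequencies with at most $w$ nonzero coordinates. The model space $\mathcal H$ consists of the real functions with spectrum in $\mathcal K$ and $\|u\|_\alpha<\infty$. Define
$$V(u)=\|u\|_0^2,\qquad J(u)=\sum_{k\in\mathcal K}\rho_k|\hat u_k|^2,$$
where $\rho_0=0$ and $\rho_k=\rho_{-k}\asymp\langle k\rangle^r$ for $k\neq0$. This is the periodic smoothing spline analysis of variance model with fixed component weights. It is additive when $w=1$ and the full tensor product when $w=d$. Cubic splines have $\alpha=2$.

The kernel associated with $J$ is $R_J(x,x')=\sum_{k\in\mathcal K\setminus\{0\}}\rho_k^{-1}\mathrm e\{k\cdot(x-x')\}$. Given selected observations $x_1^*,\ldots,x_q^*$, the restricted estimator $\hat\eta_E$ minimizes (1) over
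$$\mathcal H_E=\operatorname{span}\{1,R_J(x_1^*,\cdot),\ldots,R_J(x_q^*,\cdot)\}.$$

We say that $\eta_0\in\mathcal H$ has smoothness $p\in[1,2]$ if $\|\eta_0\|_{p\alpha}<\infty$. Throughout,
$$\Lambda=n^{1/(pr+1)},\qquad \lambda\asymp\Lambda^{-r},\qquad \beta=(2-p)\alpha,\qquad\gamma=(pr+1)/d .$$
The full-sample estimator has $(V+\lambda J)$-error $O_p\{\Lambda^{-pr}(\log n)^{w-1}\}$.

## 3. Space-filling selection from a lattice

### 3.1. Motivation and notation

Suppose that $\mathrm e(k\cdot x)$ and $\mathrm e(k'\cdot x)$ agree on the design. Their difference is then $J$-orthogonal to every basis function centred at a design point, so it marks a direction that these functions cannot approximate. At the nearest observations the difference has size about $h|k-k'|$, where
$$h=n^{-1/d}=\Lambda^{-\gamma}.$$
A larger displacement thus separates the two frequencies better. The task is to quantify this when several frequencies coincide and can cancel one another to higher order.

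We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le q^{o(1)}B$. The constant and the $o(1)$ term are deterministic. They may depend on the fixed parameters and on the sequence of designs. "With high probability" means with probability tending to one.

### 3.2. Star discrepancy and lattice designs

The star discrepancy $D^*(\mathcal S_q)$ of a design $\mathcal S_q=\{s_1,\ldots,s_q\}$ is the largest difference between the volume of a box $[0,a)$ and the fraction of design points in it. A *lattice design* has $s_i=iz/q \bmod 1$, where the coordinates of $z\in\mathbb Z^d$ are coprime to $q$. For every $q$ there are lattice designs with $D^*(\mathcal S_q)=O\{(\log q)^d/q\}$ (Niederreiter, 1992, Ch. 5). Two frequencies agree on the design exactly when they lie in the same coset of
$$L=\{k\in\mathbb Z^d:k\cdot z\equiv0 \bmod q\}.$$

### 3.3. The algorithm

We analyse the procedure of Meng et al. (2020).

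- *Step* 1. Take a deterministic design $\mathcal S_q$.
- *Step* 2. For each $i$, let $x_i^*$ be the observation nearest to $s_i$.
- *Step* 3. Compute $\hat\eta_E$.

Let $\mathcal Z$ denote the set of $u\in\mathcal H$ that vanish at every $x_i^*$.

## 4. Convergence rates

We use the following conditions as $n\to\infty$.

*Condition* 1. The discrepancy satisfies $D^*(\mathcal S_q)=q^{-1+o(1)}$.

*Condition* 2. The design is a lattice design.

*Condition* 3. For a constant $H>1/d$, we have $h=q^{-H+o(1)}$.

Condition 1 is the assumption that Meng et al. (2020) place on the design. For estimation we take $q\asymp\Lambda^\kappa$ with $1\le\kappa<pr+1$. Condition 3 then holds with $H=\gamma/\kappa$.

The method *succeeds* at $\kappa$ if, for every $\eta_0$ of smoothness $p$,
$$(V+\lambda J)(\hat\eta_E-\eta_0)=O_p\{\Lambda^{-pr}(\log n)^{w-1}\}.$$
It *fails* at $\kappa$ if there are a fixed $\eta_0$ of smoothness $p$ and a constant $c>0$ such that, along a subsequence of $n$ and with high probability,
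$$\inf_{g\in\mathcal H_E}(V+\lambda J)(g-\eta_0)\ge\Lambda^{-pr+c}.\tag{2}$$

All proofs are in the Supplementary Material below. The first lemma turns estimation into a question about $\mathcal Z$. Put $\|u\|_*^2=\sum_k\rho_k^2|\hat u_k|^2/(1+\lambda\rho_k)$.

**Lemma 1.** *For $\eta\in\mathcal H$,*
$$\inf_{g\in\mathcal H_E}\{(V+\lambda J)(g-\eta)\}^{1/2}=\sup\Big\{\frac{|J(\eta,u)|}{\|u\|_*}:0\ne u\in\mathcal Z,\ \int u=0\Big\}.\tag{3}$$
*The method succeeds if, with high probability,*
$$\|\Pi_\Lambda u\|_\beta\le\tfrac12\Lambda^{\beta-\alpha}\|u\|_\alpha\qquad(u\in\mathcal Z).\tag{4}$$

Fix a small $\delta>0$ and put $M=q^{1-\delta}$. For a lattice design, a *packet* is a sum $g=\sum c_k\mathrm e(k\cdot x)$ over frequencies $k\in\mathcal K$ that satisfy $\langle k\rangle\le M$ and lie in one coset of $L$. Thus $\Pi_Mu$ splits into packets, one for each coset. Define
$$|g|_h=\sup_{[0,h]^d}|g|,\qquad G(g)=\|g\|_\alpha+q^\alpha|g|_h .$$
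The next lemma replaces the random observations by whole cubes of side $h$.

**Lemma 2.** *Assume Conditions 1 and 3. With high probability, the following hold for all $u\in\mathcal Z$ with $\|u\|_\alpha\le1$.*

*(a) If $H<1/(2w)$, then $\|\Pi_Mu\|_0\lessapprox M^{-\alpha}$.*

*(b) Under Condition 2, the packets of $\Pi_Mu$ satisfy $\sum_gG(g)^2\lessapprox q^{2\alpha\delta}$.*

It remains to bound the coefficients of a single packet. For $0\le j\le\alpha$, let
$$a_j=\prod_{l=1}^j(1-l/\alpha),\qquad Q_j=\sum_{i=0}^{j-1}a_i,$$
so that $a_0=1$ and $Q_0=0$. The number $Q_\alpha$ is Ramanujan's $Q$-function at $\alpha$ (Flajolet et al., 1995). For $\theta>0$, define
$$\tau(\theta)=\max_{1\le j\le\alpha}\ \min\Big\{\frac1{2Q_j},\ \frac{j\theta}{\alpha a_j+jQ_j}\Big\}.\tag{5}$$

**Lemma 3.** *Assume Conditions 1–3. Uniformly over packets with $G(g)\le1$, the coefficients satisfy:*

*(a) $|c_k|\lessapprox q^{-\alpha/2}$;*

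*(b) $|c_k|\lessapprox q^{-\alpha}\max\big[1,\ h^{-1}\{\max(\langle k\rangle,q^{1/2})\}^{-1/w}\big]$, if $w=1$ or $H<1/(2w-1)$;*

*(c) $|c_k|\lessapprox q^{-\alpha\{1-\tau(H-1/2)\}}$, if $d=w=2$.*

For lower bounds we must turn a function that is small near the design into one that vanishes at the selected points. Let $\bar h=h\log n$, and let $U$ be the set of points within distance $\bar h$ of the design. Write $x^{(l)}$ for the $l$th coordinate of $x$.

**Lemma 4.** *Assume Conditions 1–3. Let $f$ be a complex function with $|f|\le\varrho\le1$ on $U$. If $w=1$, assume also that $f=\mathrm e(k_1x^{(1)})-\mathrm e(k_2x^{(2)})$ with $(|k_1|+|k_2|)\bar h\le\varrho$. With high probability there is a smooth $v$, with spectrum in $\mathcal K\setminus\{0\}$, such that $v(x_i^*)=f(x_i^*)$ for all $i$ and*
$$\|v\|_t\lesssim\varrho\,q^{(1+\delta)t}\qquad(0\le t\le2\alpha).$$

We now state the main results. Let
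$$d^*=(pr+1)\max\Big\{2w-1,\ \frac{2w}{1+w\beta}\Big\}.$$

**Theorem 1.** *Assume Condition 1.*

*(a) Under Condition 2, if $d\ge d^*$, the method succeeds at every $\kappa>1$.*

*(b) Under Condition 2, if $2\le d<d^*$, the method fails at every $\kappa\ge1$ sufficiently close to one. Moreover, (2) then holds with $V$ in place of $V+\lambda J$.*

*(c) If $d\ge2w(pr+1)$, the method succeeds at every $\kappa>1$, whether or not the design is a lattice.*

The last assertion of (b) means that no choice of smoothing parameter restores the prediction error. For models with interactions, (b) covers the whole range $2\le d\le pr+1$. When $p=2$, parts (b) and (c) show that low discrepancy by itself guarantees success at every $\kappa>1$ exactly when $d\ge2w(2r+1)$.

Call $\kappa_0$ the *essential exponent* if the method succeeds for $\kappa>\kappa_0$ and fails for $1\le\kappa<\kappa_0$.

**Theorem 2.** *Assume Conditions 1 and 2. The method succeeds at every $\kappa>2$. In addition:*

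*(a) if $w=1$ or $d\ge(2w-1)(pr+1)$, the essential exponent is $\min\{2,\max(1,\kappa_1,\kappa_2)\}$, where*
$$\kappa_1=\frac{\alpha-\beta+\gamma}{\alpha-\beta/2+1/(2w)},\qquad \kappa_2=1+\frac{\gamma-1/w}{\alpha};$$

*(b) if $d=w=2$, the essential exponent is $\min\{2,\ 1+pr/(r+1)\}$.*

When $w\ge2$ and $3\le d<(2w-1)(pr+1)$, we have not determined the exact exponent. There the two theorems give failure near $\kappa=1$ and success beyond $\kappa=2$.

The final result does not tie $q$ to a noise level. Let
$$E_q=\sup\{\|u\|_0:u\in\mathcal Z,\ \|u\|_\alpha\le1\}.$$
This is the worst-case $L_2$ error of minimum-norm interpolation at the selected points. No recovery method using those points has a smaller worst-case error.

**Theorem 3.** *Let $d=w=2$, assume Conditions 1 and 2, and let $n=q^{1+2\theta+o(1)}$ with $\theta>0$. If $\alpha\le7$, then*
$$E_q=q^{-\alpha\{1-\tau(\theta)\}+o_p(1)}.$$
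*The upper bound holds for every integer $\alpha\ge1$.*

The exponent tends to that of independent points as $\theta\to0$, and equals that of the unperturbed lattice once $n\ge q^{\alpha+1}$. For a given $q$, a larger pool of observations can therefore give a worse basis.

This also suggests a remedy when $d>2w$. Restrict Step 2 to the first $\lfloor q^t\rfloor\le n$ observations, where $1<t<d/(2w)$. Lemma 2(a) then applies with $H=t/d$, and the proof of Theorem 1(c) gives success at every $\kappa>1$ under Condition 1 alone.

## 5. Examples

Table 1 evaluates Theorem 2 for cubic splines. Uniform selection needs at most roughly $n^{1/5}$ basis functions when $p=1$, and $n^{1/9}$ when $p=2$.

*Table 1. Essential number of basis functions for periodic cubic splines and low-discrepancy lattice designs, up to arbitrarily small powers of $n$.*

| Model | $d$ | $p=1$ | $p=2$ |
|---|---|---|---|
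| Additive | 2 | $n^{7/20}$ | $n^{2/9}$ |
| Additive | 6 | $n^{1/5}$ | $n^{7/45}$ |
| Additive | $\ge18$ | $n^{1/5}$ | $n^{1/9}$ |
| Two-way interactions | 2 | $n^{9/25}$ | $n^{2/9}$ |
| Two-way interactions | 27 | $n^{1/5}$ | $n^{28/243}$ |
| Two-way interactions | $\ge36$ | $n^{1/5}$ | $n^{1/9}$ |

For bivariate cubic splines, Theorem 3 has four regimes. Up to a factor $q^{o_p(1)}$,
$$E_q=\begin{cases}q^{-2}(n/q)^{2/3},& q<n\le q^2,\\ q^{-4/3},& q^2\le n\le q^{7/3},\\ q^{-2}(n/q)^{1/2},& q^{7/3}\le n\le q^3,\\ q^{-1},& n\ge q^3.\end{cases}$$
The last two regimes come from a pair of coinciding frequencies. The first two come from four frequencies whose sum vanishes on the lattice together with its gradient.

## Supplementary Material

### S1. Preliminaries

We use two published inequalities.

*Matrix Bernstein inequality* (Tropp, 2012). Let $X_i$ be independent, centred, symmetric $m\times m$ matrices with $\|X_i\|\le B$ and $\|\sum EX_i^2\|\le v$. Then
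$$\operatorname{pr}\big(\|\textstyle\sum X_i\|\ge t\big)\le2m\exp\{-t^2/(2v+2Bt/3)\}.$$

*Turán–Nazarov inequality* (Nazarov, 1994). Let $g$ be a sum of $m$ terms $c\,\mathrm e(\omega t)$ with real $\omega$, and let $A$ be a subset of positive measure of an interval $I$. Then, for an absolute constant $C$,
$$\sup_I|g|\le(C|I|/|A|)^{m-1}\sup_A|g|.$$

Under Condition 1, every axis-parallel box of volume $v$ contains $qv+O(q^{o(1)})$ design points. A ball of radius $\bar h$ contains no observation with probability at most $\exp\{-c(\log n)^d\}$. Hence $|x_i^*-s_i|\le\bar h$ for all $i$ with high probability.

Conditions 1 and 2 together give four further facts.

**(F1)** *Every nonzero $l\in L$ has $\langle l\rangle\ge q^{1-o(1)}$.* The function $\mathrm e(l\cdot x)$ has design average one, integral zero and Hardy–Krause variation $O(\langle l\rangle)$. The Koksma–Hlawka inequality gives $1\lesssim\langle l\rangle D^*(\mathcal S_q)$.

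**(F2)** *Given a set of coordinates and numbers $K_j\ge1$ for them with product $q$, there is a nonzero $l\in L$ supported on these coordinates with $|l_j|\le K_j$.* Indeed, two of the more than $q$ integer points of $\prod[0,K_j]$ lie in one coset. By (F1), also $\max(1,|l_j|)\ge K_jq^{-o(1)}$.

**(F3)** *The projections of the design points on any $D$ coordinates are at least $q^{-1/D-o(1)}$ apart.* A projected difference is nonzero by coprimality. If it has length $\varepsilon q^{-1/D}$ with $\varepsilon<1$, its first $\lfloor1/\varepsilon\rfloor$ multiples are distinct projected design points in a cube of volume $2^D/q$. Hence $1/\varepsilon\lessapprox1$.

**(F4)** *A packet has at most $m=m(d,\delta)$ terms.* If two of its frequencies had values of $\log_q\max(1,|k_j|)$ within $\delta/(2d)$ for every $j$, their difference $l$ would satisfy $\langle l\rangle\le2^dq^{1-\delta/2}$. This contradicts (F1) for large $q$.

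### S2. Proof of Lemma 1

Write $\|\cdot\|_{(\lambda)}$ for the norm defined by $V+\lambda J$. For $u$ of mean zero, define $u'$ by $\hat u'_k=\rho_k\hat u_k/(1+\lambda\rho_k)$. This is a bijection of the mean-zero part of $\mathcal H$, with $(V+\lambda J)(\eta,u')=J(\eta,u)$ and $\|u'\|_{(\lambda)}=\|u\|_*$. Since $J\{R_J(x,\cdot),u\}=u(x)$, the function $u'$ is orthogonal to $\mathcal H_E$ exactly when $u\in\mathcal Z$. This proves (3).

Under (4), we have $\|u\|_\beta\le2\Lambda^{\beta-\alpha}\|u\|_\alpha$ and $\|\Pi_\Lambda u\|_\alpha\le\|u\|_\alpha/2$. The second bound gives $\|u\|_*\gtrsim\Lambda^\alpha\|u\|_\alpha$. Also $|J(\eta_0,u)|\lesssim\|\eta_0\|_{p\alpha}\|u\|_\beta$. By (3), some $g\in\mathcal H_E$ satisfies
$$\|g-\eta_0\|_{(\lambda)}\lesssim\Lambda^{\beta-2\alpha}=\Lambda^{-p\alpha}.$$

Let $V_n(u)=n^{-1}\sum u(x_i)^2$ and $N_\lambda=\sum_{k\in\mathcal K}(1+\lambda\rho_k)^{-1}\lesssim\Lambda(\log n)^{w-1}$. In the orthonormal basis $(1+\lambda\rho_k)^{-1/2}\mathrm e(k\cdot x)$, the form $V_n-V$ has expected squared Hilbert–Schmidt norm at most $N_\lambda^2/n$. This tends to zero because $pr+1\ge3$. So $V_n+\lambda J$ and $V+\lambda J$ are within a factor of two with high probability.

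For $\Delta=\hat\eta_E-g$, the normal equations give
$$(V_n+\lambda J)(\Delta)=(V_n+\lambda J)(\eta_0-g,\Delta)-\lambda J(\eta_0,\Delta)+\frac1n\sum_i\epsilon_i\Delta(x_i).$$
Regard the last two terms as functionals on $\mathcal H$. The first has squared norm $\lambda^2\|\eta_0\|_*^2\lesssim\lambda^p$, because $t^2/(1+t)\le t^p$. The second has expected squared norm $\sigma^2N_\lambda/n$. Thus $\|\Delta\|_{(\lambda)}^2=O_p(\Lambda^{-pr}+N_\lambda/n)$, as required. ∎

### S3. Proof of Lemma 2

Following Krieg and Ullrich (2021), we treat low frequencies by matrix concentration and bound the tail separately. Let $\mathcal T=\Pi_M\mathcal H$, so that $\dim\mathcal T\lessapprox M$. With $Z$ uniform on $[0,1]^d$, define the positive definite form
$$V_h(f)=q^{-1}\sum_iE\,f(s_i+hZ)^2\qquad(f\in\mathcal T).$$

*Step 1: a pointwise bound.* We claim that in both cases
$$f(x)^2\lessapprox MV_h(f)\qquad(f\in\mathcal T,\ x\in\mathcal S_q+[0,h]^d).\tag{6}$$

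In case (a), every marginal on $2w$ coordinates of the measure defining $V_h$ has density $1+O\{D^*(\mathcal S_q)h^{-2w}\}=1+o(1)$. Expand $f$ into its orthogonal analysis of variance components. Each product of two components involves at most $2w$ coordinates, so $V_h(f)=\{1+o(1)\}V(f)$. Since $f(x)^2\le V(f)\dim\mathcal T$, (6) follows.

In case (b), a packet satisfies $g(s_i+x)=\chi(s_i)g(x)$ for a character $\chi$ of the design group. Different cosets give different characters, so $V_h(f)=\sum_gE|g(hZ)|^2$. Apply the Turán–Nazarov inequality in one coordinate at a time, taking for $A$ the set where $|g|^2$ is at most twice its average. By (F4), this gives $|g|_h^2\lesssim E|g(hZ)|^2$. Hence
$$\sum_g|g|_h^2\lesssim V_h(f),\tag{7}$$
and (6) follows from the Cauchy–Schwarz inequality.

*Step 2: concentration.* Let $B_i$ be the ball of radius $d^{1/2}h$ about $s_i$. The union of these balls has volume $O(q/n)=o(1)$. With error $o(1)$ in total variation, we may replace the observations in this union by a Poisson process of intensity $n$.

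Put $Y_i(f)=f(x_i^*)^2$ if $B_i$ contains exactly one observation and that observation lies in $s_i+[0,h]^d$. Put $Y_i(f)=0$ otherwise. Since $nh^d=1$, we have $\sum_iEY_i=c_dqV_h$, where $c_d=\exp(-n|B_i|)$ depends only on $d$.

Each ball meets at most $q^{o(1)}$ others. The indices therefore split into $q^{o(1)}$ classes, within each of which the balls are disjoint and the $Y_i$ independent. In a $V_h$-orthonormal basis, (6) gives $\|Y_i\|\lessapprox M$, and hence $\|\sum EY_i^2\|\lessapprox Mq$. Apply the matrix Bernstein inequality to $Y_i-EY_i$ in each class, with $t=q^{1-\delta/4}$, and add the results. With high probability,
$$V_h(f)\lesssim q^{-1}\sum_if(x_i^*)^2\qquad(f\in\mathcal T).\tag{8}$$

*Step 3: the tail.* Let $I$ be a dyadic box of volume $2^{-\lceil\log_2q\rceil}$. The expected number of observations in $U\cap I$ is at most
$$n\int_{|x|\le\bar h}\#\{i:s_i\in I-x\}\,\mathrm dx\lessapprox1 .$$
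There are $q^{1+o(1)}$ such boxes, and an observation is within $\bar h$ of at most $q^{o(1)}$ design points. By Chernoff's bound, with high probability each of these boxes contains at most $q^{o(1)}$ of the $x_i^*$, counted with multiplicity. Any dyadic box $I$ then contains at most $q^{o(1)}(1+q|I|)$ of them.

Split $u-\Pi_Mu$ into blocks $u_j$, $j\in\mathbb N_0^d$, with $2^{j_l}\le\max(1,|k_l|)<2^{j_l+1}$. Write $|j|=\sum_l j_l$. On a box $I$ with sides $2^{-j_l}$, the one-dimensional Sobolev inequality in each coordinate gives
$$|I|\sup_Iu_j^2\lesssim\sum_{A\subseteq\{1,\ldots,d\}}\Big(\prod_{l\in A}4^{-j_l}\Big)\int_I(\partial_Au_j)^2,$$
where $\partial_A$ differentiates once in each coordinate of $A$. Summing over $I$ and using Parseval's identity,
$$q^{-1}\sum_iu_j(x_i^*)^2\lessapprox(1+2^{|j|}/q)\|u_j\|_0^2\le(1+2^{|j|}/q)\,4^{-\alpha|j|}.$$
Since $\alpha>1/2$, the square roots of these bounds, summed over $2^{|j|+d}>M$, total $\lessapprox M^{-\alpha}$.

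For $u\in\mathcal Z$, the function $\Pi_Mu$ equals $-(u-\Pi_Mu)$ at the selected points. Thus (8) gives $V_h(\Pi_Mu)\lessapprox M^{-2\alpha}$. Part (a) follows from $V_h\sim V$, and part (b) from (7) and $\sum_g\|g\|_\alpha^2\le1$. ∎

### S4. Proof of Lemma 3

We first describe how to isolate a coefficient $c_k$. Given $k'$ and a coordinate $j$ with $k_j'\ne k_j$, let $t=\min\{h/m,\,1/(2|k_j-k'_j|)\}$. Shift $g$ by $t$ in coordinate $j$ and subtract $\mathrm e(tk'_j)g$. This removes every frequency whose $j$th coordinate is $k_j'$. It multiplies $c_k$ by a factor of modulus $\asymp\min(1,h|k_j-k_j'|)$. After at most $m$ such *eliminations*, the value at the origin is at most $2^m|g|_h\lesssim q^{-\alpha}$ in modulus.

*Part (a).* Since $\langle k-k'\rangle\le2^d\langle k\rangle\langle k'\rangle$, (F1) shows that all frequencies but at most one have $\langle k\rangle\ge q^{1/2-o(1)}$. For these, use $|c_k|\le\langle k\rangle^{-\alpha}$. For the remaining one, use $|\sum c_k|=|g(0)|\le q^{-\alpha}$.

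*Part (b).* Let $k\ne0$ and choose $j$ with $|k_j|=|k|_\infty$. One elimination removes all $k'$ with $k'_j=0$. For any other $k'\neq k$, the difference $k-k'$ has at most $2w-1$ nonzero coordinates, so (F1) gives $|k-k'|_\infty\ge q^{1/(2w-1)-o(1)}$.

If $w=1$, this is impossible because $|k-k'|_\infty\le2M$. If $H<1/(2w-1)$, the difference exceeds $1/h$, and $k'$ can be eliminated at the cost of a constant factor. In either case,
$$|c_k|\lesssim q^{-\alpha}\max\{1,(h|k|_\infty)^{-1}\}.$$
We have $|k|_\infty\ge\langle k\rangle^{1/w}$. By (F1), all frequencies but at most one also have $|k|_\infty\ge q^{1/(2w)-o(1)}$, which gives the claim for them. An exceptional frequency has $\langle k\rangle\le q^{1/2}$, and its coefficient is bounded through $g(0)$ as in (a).

*Part (c).* Put $\theta=H-1/2$ and suppose that the claim is false. Pass to a subsequence of packets with a fixed number of terms, along which each term satisfies
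$$\log_q|c_k|\to t-\alpha,\qquad \log_q\max(1,|k_1|)\to\tfrac12+\xi,\qquad\log_q\max(1,|k_2|)\to\tfrac12+\zeta,$$
and the largest $t$ equals $\alpha\tau'$ with $\tau'>\tau(\theta)$. The value $t=-\infty$ is allowed. Every term has
$$\xi,\zeta\ge-\tfrac12,\qquad\xi+\zeta\le-\delta,\qquad t+\alpha(\xi+\zeta)\le0 .$$
For two terms with $\xi\le\xi'$, (F1) gives $\xi'+\max(\zeta,\zeta')\ge0$. Since $\xi'+\zeta'<0$, it follows that
$$\xi'\ge-\zeta\ge\xi+\delta.\tag{9}$$

Because $|g(0)|\le q^{-\alpha}$, the largest $t$ is attained by at least two terms. By (9), one of them has $\xi\ge0$ or $\zeta\ge0$. By symmetry, assume that one has $\xi\ge0$.

If a term has $\xi\ge\theta$, then (9) shows that its first coordinate differs from all the others by at least $q^{-o(1)}/h$. Elimination then gives $t\le0$. Delete all such terms. This keeps the terms with the largest $t$, and leaves $|g|_h\lessapprox q^{-\alpha}$.

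Over the remaining terms, define $\psi_i=\max(t+i\xi)$. This sequence is convex, with $\psi_1\ge\psi_0=\alpha\tau'$. A term attaining $\psi_i$, $i\ge1$, has $\xi\ge\psi_i-\psi_{i-1}\ge0$. For $1\le i\le\alpha$, the $i$th difference of $g$ in the first coordinate gives
$$\Big|\sum_kc_k\{\mathrm e(k_1h/\alpha)-1\}^i\Big|\lessapprox q^{-\alpha}.$$
A summand has modulus at most $q^{t-\alpha+i(\xi-\theta)+o(1)}$, with equality when $\xi\ge0$. Therefore, if $\psi_i>i\theta$, at least two terms attain $\psi_i$.

Now consider the statement
$$\psi_i-\psi_{i-1}\ge\tau'Q_{i-1},\qquad\psi_i\ge\tau'(\alpha a_{i-1}+iQ_{i-1})=\tau'(\alpha a_i+iQ_i),\tag{10}$$
which holds for $i=1$. If it holds for some $i\le\alpha$, every term attaining $\psi_i$ satisfies
$$\frac12\ge-\zeta\ge\xi+\frac t\alpha=\frac{\psi_i+(\alpha-i)\xi}{\alpha}\ge\tau'Q_i.\tag{11}$$

Suppose also that $\psi_i>i\theta$, and take two terms attaining $\psi_i$, with $\xi<\xi'$. By (9) and (11),
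$$\psi_{i+1}-\psi_i\ge\xi'\ge-\zeta\ge\tau'Q_i.$$
If $i<\alpha$, this proves (10) for $i+1$. If $i=\alpha$, then (9) and (11) give $\theta>\xi'\ge\psi_\alpha/\alpha$, a contradiction.

Hence there is $j\le\alpha$ for which (10) holds and $\psi_j\le j\theta$. Then $\tau'(\alpha a_j+jQ_j)\le j\theta$ by (10), and $\tau'Q_j\le1/2$ by (11). So $\tau'\le\tau(\theta)$, a contradiction. ∎

### S5. Proof of Lemma 4

Put $b=q^{-(1+\delta)/w}$. It suffices to construct an interpolant with spectrum in $\mathcal K$ and $\|v\|_t\lesssim\varrho b^{-wt}$ for $t=0$ and $t=2\alpha$. Intermediate values of $t$ then follow from Hölder's inequality.

To remove the mean, take a smooth function $0\le\chi\le1$ of the first $w$ coordinates that equals one at the selected points and vanishes at projected distance more than $b$ from them. Choose it with derivatives of order $j$ of size $O(b^{-j})$. Then $\int\chi\lesssim qb^w=o(1)$. Subtracting $(1-\chi)\int v/\int(1-\chi)$ from $v$ preserves the interpolation and the bounds.

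Let $\varphi$ be a smooth function supported in the open unit ball of $\mathbb R^w$, with $\varphi(0)=1$. Let $\bar x$ denote the first $w$ coordinates of $x$.

*Case 1: $H>1/w$.* By (F3), the points $\bar x_i^*$ are more than $2b$ apart. Take $v=\sum_if(x_i^*)\varphi\{(\bar x-\bar x_i^*)/b\}$.

In the remaining cases $H\le1/w$, and we interpolate at all the observations in $U$. Their number $n_U$ is $\lessapprox q$ with high probability. Given $n_U$, they are independent and uniform on $U$, which by (F3) is a disjoint union of balls. Their projections on any $w$ coordinates have density
$$\lesssim(q\bar h^w+q^{o(1)})/(q\bar h^w)\lessapprox1.$$

Join two of these observations if their first $w$ coordinates are within distance $2b$. When $w=1$, also join them if their second coordinates are within $2b$. For fixed $j$, the expected number of trees on $j$ vertices in this graph is $\lessapprox q(qb^w)^{j-1}=q^{1-(j-1)\delta}$. Hence all components have bounded size with high probability.

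*Case 2: $H\le1/w$ and $w\ge2$.* With $y,y'$ ranging over the observations in $U$, put
$$v(x)=\sum_yf(y)\,\varphi\Big(\frac{\bar x-\bar y}b\Big)\prod_{y':\,0<|\bar y-\bar y'|<b}\frac{(\bar x-\bar y')\cdot(\bar y-\bar y')}{|\bar y-\bar y'|^2}.$$
This interpolates $f$. The products have boundedly many factors and the supports have bounded overlap. Thus
$$\|v\|_t^2\lesssim\varrho^2b^{w-2wt}\sum_yW_y,\qquad W_y=\prod_{y':\,0<|\bar y-\bar y'|<b}\frac{b^2}{|\bar y-\bar y'|^2}.$$
With high probability all projected distances exceed $q^{-2}$. Since $w\ge2$, the integral of $b^2/|\bar x|^2$ over $q^{-2}<|\bar x|<b$ is $O(b^w\log q)$. On that event, $W_y$ therefore has expectation at most $(1+q^{o(1)}b^w)^{n_U}=1+o(1)$. Markov's inequality gives $\sum_yW_y\le b^{-w}$ with high probability.

*Case 3: $H\le1$ and $w=1$.* Write $f=f_1-f_2$ with $f_l=\mathrm e(k_lx^{(l)})$, and note that $b\le\bar h$. Along an edge of the graph, one of $f_1,f_2$ changes by $O(\varrho)$, and at each vertex $|f_1-f_2|\le\varrho$. So on a component $\Gamma$ both functions are within $O(\varrho)$ of one constant $c_\Gamma$.

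Let $\chi_{\Gamma,l}$ be a smooth function of $x^{(l)}$ that equals one on $\Gamma$, vanishes at distance more than $b$ from its projection, and has $j$th derivative $O(b^{-j})$. For fixed $l$ these functions have disjoint supports. Take
$$v=\sum_\Gamma\{\chi_{\Gamma,1}(f_1-c_\Gamma)-\chi_{\Gamma,2}(f_2-c_\Gamma)\}.$$
This interpolates $f$. Since $|k_l|b\le\varrho\le1$, its derivatives of order $j$ are $O(\varrho b^{-j})$. ∎

### S6. Proofs of Theorems 1 and 2

*Success.* Let $\kappa>1$, and take $\delta$ small enough that $M$ exceeds $\Lambda$ by a power of $q$.

If $d\ge2w(pr+1)$, then $H<1/(2w)$. Lemma 2(a) gives $\|\Pi_\Lambda u\|_\beta\lessapprox\Lambda^\beta M^{-\alpha}\|u\|_\alpha$, which implies (4). This proves Theorem 1(c).

For lattice designs, suppose that Lemma 3 bounds $|c_k|$ by $q^{o(1)}B(\langle k\rangle)$. Then (F4) and Lemma 2(b) give
$$\|\Pi_\Lambda u\|_\beta\lessapprox q^{\alpha\delta}\max_{1\le N\le\Lambda}\{N^\beta B(N)\}\,\|u\|_\alpha\qquad(u\in\mathcal Z).$$
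As $\delta$ is arbitrary, (4) holds whenever the maximum is smaller than $\Lambda^{\beta-\alpha}$ by a power of $\Lambda$. Lemma 3(a) gives this for $\kappa>2$. Assume from now on that $\kappa\le2$.

In Theorem 2(a), either $w=1$ or $H=\gamma/\kappa<1/(2w-1)$, so Lemma 3(b) applies. The maximum is at most a constant times the largest of
$$\Lambda^\beta q^{-\alpha},\qquad h^{-1}q^{\beta/2-\alpha-1/(2w)},\qquad h^{-1}\Lambda^{\beta-1/w}q^{-\alpha}.$$
These are small enough when $\kappa>1$, $\kappa>\kappa_1$ and $\kappa>\kappa_2$, respectively.

In Theorem 2(b), let $\kappa>1+pr/(r+1)\ge5/3$. By Lemma 3(c), we need $\tau(\theta)<1-1/\kappa$ for $\theta=(pr+1-\kappa)/(2\kappa)$. The terms of (5) with $j\ge2$ are at most $1/3$, since then $Q_j\ge3/2$. The term with $j=1$ is at most $\theta/\alpha$, which is less than $1-1/\kappa$ by the choice of $\kappa$.

*A criterion for failure.* Suppose that for each $n$ there are distinct nonzero $k,k'\in\mathcal K$ with $k-k'\in L$ and
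$$N:=\max(\langle k\rangle,\langle k'\rangle)=\Lambda^{\mu+o(1)},\qquad|k-k'|\le\Lambda^{\nu+o(1)},$$
where
$$\mu<1,\qquad\nu-\gamma<\beta(\mu-1)-\alpha(\kappa-1).\tag{12}$$
We show that the method fails.

As in Byrenheid et al. (2017), let $f=\mathrm e(k\cdot x)-\mathrm e(k'\cdot x)$. On $U$ it is bounded by $\varrho=2\pi|k-k'|_1\bar h\le\Lambda^{\nu-\gamma+o(1)}=o(1)$. Take $v$ from Lemma 4 and put $u=f-v$. The real and imaginary parts of $u$ lie in $\mathcal Z$ and have mean zero.

The deterministic functional $\eta\mapsto J(\eta,f)$ has norm $\asymp N^\beta$ with respect to $\|\cdot\|_{p\alpha}$. By the uniform boundedness principle, some fixed $\eta_0$ of smoothness $p$ has $|J(\eta_0,f)|\ge N^\beta/\log n$ for infinitely many $n$. On the other hand, $|J(\eta_0,v)|\lesssim\varrho q^{(1+\delta)\beta}$. For small $\delta$ this is smaller than $N^\beta$ by a power of $\Lambda$, by (12) and $\beta\le\alpha$. Finally,
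$$\|u\|_*\lesssim\|f\|_{2\alpha}+\Lambda^\alpha\|v\|_\alpha\lesssim N^{2\alpha}+\Lambda^\alpha\varrho\,q^{(1+\delta)\alpha}.$$
By (12), the ratio $|J(\eta_0,u)|/\|u\|_*$ exceeds $\Lambda^{\beta-2\alpha}=\Lambda^{-p\alpha}$ by a power of $\Lambda$. Now (3) gives (2).

For $V$ alone, note that every $g\in\mathcal H_E$ satisfies
$$|J(\eta_0,u)|=|J(\eta_0-g,u)|\lesssim\|\eta_0-g\|_0\,\{N^{2\alpha}+\varrho\,q^{2(1+\delta)\alpha}\}.$$
So the same conclusion holds if (12) is true with $2\alpha(\kappa-1)$ in place of $\alpha(\kappa-1)$.

*Choice of frequencies.* We use three constructions.

(i) Let $d\ge2w$. By (F2), choose $l\in L$ supported on the first $2w$ coordinates, each of size $q^{1/(2w)-o(1)}$. Write $l=k-k'$, with $k$ supported on the first $w$ coordinates and $k'$ on the next $w$. Then $\mu=\kappa/2$ and $\nu=\kappa/(2w)$, and (12) becomes $\kappa<\min(2,\kappa_1)$.

(ii) Let $w=1$ and $\kappa<2$. Integer multiples of the pair in (i) give $\mu=\nu$ with any value in $(\kappa/2,1)$. For $\mu$ near one, (12) holds if $\kappa<\kappa_2$.

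(iii) Let $w\ge2$ and $D=\min(d,2w-1)$. Choose $l\in L$ supported on the first $D$ coordinates, each of size $q^{1/D-o(1)}$, with $l_1>0$. Split $\{2,\ldots,D\}$ into sets $A$ and $A'$ of sizes $\lfloor(D-1)/2\rfloor$ and $\lceil(D-1)/2\rceil$. For an integer $t\ge0$, put
$$k=(t+l_1,\ l_A,\ 0),\qquad k'=(t,\ 0,\ -l_{A'}),$$
with any further coordinates zero. Both lie in $\mathcal K$, and $\nu=\kappa/D$. At $t=0$ we have $N\le q^{\lceil D/2\rceil/D}$. As $t$ increases, $N$ grows without bound and at most doubles at each step. We may therefore take $\mu$ near one, and (12) holds, whenever
$$\kappa<\min\Big\{\frac D{\lceil D/2\rceil},\ \frac{\alpha+\gamma}{\alpha+1/D}\Big\}.$$

Under the hypothesis of Theorem 2(a), we have $d\ge2w$, and $\kappa_2>1$ only if $w=1$. So (i) and (ii) complete its proof. Construction (iii) with $D=2$ completes the proof of Theorem 2(b).

Finally, $d\ge d^*$ means that $\gamma\le1/(2w-1)$ and $\gamma\le\beta/2+1/(2w)$. Then $\kappa_1,\kappa_2\le1$, which proves Theorem 1(a).

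Suppose that $d<d^*$. If $\gamma>1/(2w-1)$, then (ii) or (iii) satisfies (12) at $\kappa=1$; for (iii) with $D=d$, recall that $\gamma>1/d$. Otherwise $d\ge2w$ and $\kappa_1>1$, so (i) does. The inequalities are strict. They persist for $\kappa$ near one, also with $2\alpha$ in place of $\alpha$ in (12). This proves Theorem 1(b). ∎

### S7. Proof of Theorem 3

Here $H=1/2+\theta$. Write $\tau=\tau(\theta)$. Lemmas 2(b) and 3(c) give, with high probability,
$$E_q\lessapprox q^{-\alpha(1-\tau)+\alpha\delta}+M^{-\alpha}.$$
As $\delta$ is arbitrary, this is the upper bound.

For the lower bound, let $j$ attain the maximum in (5). For $0\le i\le j$, put
$$K_i=q^{1/2+\tau Q_i},\qquad C_i=q^{-\alpha\tau(1-a_i)}.$$
Then $K_j\le q$ and $K_{i+1}/K_i=q^{\tau a_i}$, where $a_i>0$ for $i<j$. Also $C_iK_i^i=C_{i-1}K_{i-1}^i$, and consequently
$$C_{i'}K_{i'}^i\le C_iK_i^i\qquad(i'\le i).\tag{13}$$

*Frequencies.* For $0\le i<j$, use (F2) to choose a nonzero $l^{(i)}\in L$ with $|l_1^{(i)}|\le K_i$ and $|l_2^{(i)}|\le q/K_i$. For $1\le i<j$, choose $\tilde l^{(i)}$ in the same way with the coordinates exchanged. Define $k^{(i)}$ and $\tilde k^{(i)}$, $0\le i<j$, by
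$$k^{(0)}-\tilde k^{(0)}=l^{(0)},\qquad k^{(i)}-k^{(i-1)}=l^{(i)},\qquad\tilde k^{(i)}-\tilde k^{(i-1)}=\tilde l^{(i)},\qquad k_2^{(j-1)}=\tilde k_1^{(j-1)}=0 .$$
These $2j$ frequencies lie in one coset. They satisfy
$$|k_1^{(i)}|,\ |\tilde k_2^{(i)}|=K_iq^{o(1)},\qquad 1+|k_2^{(i)}|+|\tilde k_1^{(i)}|\lesssim q/K_{i+1},$$
and in particular they are distinct.

*Coefficients.* Choose coefficients on these frequencies, with $\max|c_k|=1$, that solve the $2j-1$ equations
$$\sum_kc_k=0,\qquad\sum_kc_kk_1^i=\sum_kc_kk_2^i=0\quad(1\le i<j).$$
We claim that the coefficients at $k^{(i)}$ and $\tilde k^{(i)}$ are $\lessapprox C_i$. This is clear for $i=0$. For $i\ge1$, the polynomial
$$P(t)=t^i\prod_{i<i'<j}\big(1-t/k_1^{(i')}\big)$$
has degree $j-1$, so $\sum_kc_kP(k_1)=0$. The modulus of $P(k_1)$ is zero at $k^{(i')}$ for $i'>i$, and is $K_i^iq^{o(1)}$ at $k^{(i)}$. It is $\lessapprox K_{i'}^i$ at $k^{(i')}$ for $i'<i$, and $\lessapprox K_0^i$ at every $\tilde k^{(i')}$. Induction and (13) prove the claim for $k^{(i)}$. The argument for $\tilde k^{(i)}$ is symmetric.

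Thus $f=\sum c_k\mathrm e(k\cdot x)$ satisfies
$$\|f\|_0\ge1,\qquad\|f\|_\alpha\lessapprox\max_{i<j}C_i\,q^{\alpha(1-\tau a_i)}=q^{\alpha(1-\tau)}.$$

*Size near the design.* We have $|f(s_i+x)|=|f(x)|$, and $f$ vanishes to order $j$ at the origin along both axes. For $|x|\le\bar h$, Taylor's formula on the axes and the bound for a mixed difference give
$$|f(x)|\lesssim\bar h^j\sum_k|c_k|(|k_1|^j+|k_2|^j)+\bar h^2\sum_k|c_kk_1k_2|.$$
By (13) and (5), the first term is
$$\lessapprox h^jC_jK_j^j\lessapprox q^{-\alpha\tau-j\theta+\tau(\alpha a_j+jQ_j)}\le q^{-\alpha\tau}.$$
The second term is $\lessapprox q^{-2\theta-\tau}$, since $\alpha(1-a_i)+a_i\ge1$.

Comparison with a geometric series gives $Q_\alpha-Q_j\le\alpha a_j/j$, so $\theta\ge\tau Q_\alpha$ by (5). For $\alpha=1,\ldots,7$, the values of $Q_\alpha$ are at least
$$1,\quad1.5,\quad1.88,\quad2.21,\quad2.51,\quad2.77,\quad3.01.$$
In each case $2Q_\alpha+1\ge\alpha$, so the second term is also $\lessapprox q^{-\alpha\tau}$. This is the only use of the restriction $\alpha\le7$.

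Apply Lemma 4 with $\varrho=q^{-\alpha\tau+o(1)}$. With high probability, $u=f-v$ vanishes at the selected points, $\|u\|_0\ge1-o(1)$, and $\|u\|_\alpha\lessapprox q^{\alpha(1-\tau)+\alpha\delta}$. Its real or imaginary part gives $E_q\ge q^{-\alpha(1-\tau)-\alpha\delta-o(1)}$. As $\delta$ is arbitrary, the proof is complete. ∎
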